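# Revealing Sequential Rationality in Infinite Games: A Complete Class Theorem for Simple Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dynamic games with ordinal preferences, Guarino (2023) uses Conditional B-Dominance to characterize the strategies that are sequentially rational for some utility function and some beliefs. This characterization fails in infinite games, already with three indifference classes. We introduce Conditional Committee Dominance, under which finite lists of pure strategies outvote the given strategy by arbitrarily demanding supermajorities. With bounded utilities and finitely additive beliefs, it characterizes sequential rationality in games with perfect recall of any size and horizon, for every *simple* strategy, i.e., every strategy whose outcomes fall into finitely many indifference classes. For arbitrary strategies, it characterizes sequential rationality with uniformly monotone state-dependent utility. When all strategies are simple, its iteration yields Ordinal Strong Rationalizability. In a class of compact games, Conditional B-Dominance remains exact for simple strategies and continuous utilities. Simplicity cannot be dropped from either characterization: every infinite compact set of payoffs carries a counterexample, and so does a polynomial game on the unit square.

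## 1. Introduction

### 1.1 Motivation & Results

A complete class theorem turns a question about unobservable beliefs into a dominance test. Wald (1949) and Pearce (1984) provide such tests for a known utility function. Börgers (1993) shows that, in finite static games, it is enough to know how the player ranks the outcomes. Guarino (2023, Theorem 1) extends this to finite dynamic games: a strategy is sequentially rational for some utility function and some beliefs exactly when it is not conditionally B-dominated. He then builds an ordinal account of forward induction on this result.

Many games of interest are infinite, including the money-burning games and the open-ended negotiations discussed in that paper. We therefore ask:

> *What does sequential rationality imply in an infinite game, for an observer who knows only the ordinal preferences?*

Conditional B-Dominance is not the answer. It excuses a strategy whenever each alternative does worse in some state. In an infinite game, the alternatives can spread their losses so thinly that no degree of risk aversion justifies rejecting all of them.

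The right test counts gains and losses. Suppose first that the player has finitely many indifference classes. Say that a strategy is *$K$-outvoted* at an information set if there is a finite list of alternatives such that, in every state, those doing strictly better are more than $K$ times as many as those doing strictly worse. We show that

> *a strategy is sequentially rational if and only if, for some $K$, it is $K$-outvoted at none of the information sets it allows.*

Here and below, games have perfect recall and no chance moves, and utilities are bounded. Beliefs are finitely additive, as in Savage (1972). Our results are the following.

- **Theorem 1** is the general complete class theorem. It allows any preferences that have a real-valued representation, and it needs no finiteness, topology, or measurability of the game. It characterizes sequential rationality for all simple strategies, and its state-dependent version for all strategies. Every strategy is simple in finite games, in money-burning games, in first-price auctions with known values and deterministic tie-breaking, and in undiscounted negotiations over finitely many alternatives.
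- **Theorem 2** shows that, in compact games, Conditional B-Dominance remains exact for simple strategies and continuous utilities, with countably additive beliefs. Guarino's theorem is the finite case.
- **Theorem 3** shows that simplicity is a sharp boundary for both characterizations. Beyond it, no test based only on within-state payoff differences can work.
- **Theorem 4** extends the characterization to all rounds of forward induction reasoning when all strategies are simple. With finitely many indifference classes, it determines exactly when one utility profile serves in every round.

### 1.2 Related Literature

The closest works are Guarino (2023), Börgers (1993), and Lo (2000), whose characterizations concern finite problems. Gafarov and Salcedo (2015) show that a single, sufficiently risk-averse utility function makes mixed dominance coincide with B-Dominance in finite problems. They extend this coincidence to certain infinite environments. Chen and Luo (2012) obtain a related equivalence for infinite games under a concavity-type condition. These are conditions under which a familiar test survives, whereas Theorem 1 also identifies the correct test when the familiar one fails.

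Weinstein (2016) and Battigalli et al. (2016) show that risk aversion enlarges the set of best replies. Curello, Sinander, and Whitmeyer (2026) characterize, in finite problems, the payoff transformations that have this effect. Cheng and Börgers (2023) relate dominance to optimality beyond the finite case, with cardinal payoffs. Conditional dominance is due to Shimoji and Watson (1998).

Several of our tools are borrowed. Lemma A.1 is the standard duality for finitely additive probabilities (Heath and Sudderth, 1972), and counting over finite lists goes back to Kelley (1959). Lemma A.2 uses the usual passage from lexicographic to conditional beliefs (Blume, Brandenburger, and Dekel, 1991). Lemma A.3 adapts the lower envelope of Afriat (1967). The idea of offsetting a change in utility by a change in beliefs is present in Börgers (1993) and Weinstein (2016).

### 1.3 Synopsis

Section 2 describes the games. Section 3 defines rationality and dominance and states Theorems 1–3. Section 4 treats forward induction, and Section 5 applies the analysis to games with perfect information. Section 6 discusses the limits of the results. The proofs are in the Appendix.

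## 2. Game-Theoretical Framework

### 2.1 Dynamic Ordinal Games

A *game* is an extensive form with perfect recall and without chance moves, together with the players' preferences. Simultaneous moves are allowed, and action sets are arbitrary. Histories are finite sequences of action profiles. The set $Z$ of *plays* consists of the maximal sequences, finite or infinite.

Player $j$ has information sets $H_j$, pure strategies $S_j$, and a preference relation $\succsim_j$ on $Z$ that some real-valued function represents. We call its indifference classes *ranks*. The outcome function is $\zeta:S\to Z$, where $S:=\prod_jS_j$.

Except in Section 4, we fix a player $i$ and write $\succsim$ for $\succsim_i$. The elements of $\Theta:=S_{-i}$ are *states*, and $a(\theta):=\zeta(a,\theta)$ for $a\in S_i$. For $h\in H_i$, we let $S_i(h)$ and $E_h$ be the sets of own strategies and of states that allow $h$. The set of information sets in $H_i$ allowed by $s\in S_i$ is $H_i(s)$. We write $g\sqsubseteq h$ if $g\in H_i$ equals or precedes $h$.

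We use three standard consequences of perfect recall.

- **(F1)** A profile $(a,\theta)$ reaches $h$ if and only if $a\in S_i(h)$ and $\theta\in E_h$.
- **(F2)** Each $h$ has finitely many predecessors, and $g\sqsubseteq h$ implies $E_h\subseteq E_g$. If $g,h\in H_i(s)$ and $\theta\in E_g\cap E_h$, then both lie on the play $s(\theta)$, so they are ordered by $\sqsubseteq$.
- **(F3)** For $g\in H_i(s)$ and $a\in S_i(g)$, let $s^g_a$ follow $a$ from $g$ onward and $s$ elsewhere. Then $s^g_a(\theta)=a(\theta)$ on $E_g$, and $s^g_a(\theta)=s(\theta)$ off $E_g$.

**Definition 2.1 (Simple Strategy).** A strategy $s$ is *simple* if $\{s(\theta):\theta\in\Theta\}$ meets finitely many ranks.

The alternatives to a simple strategy need not be simple.

### 2.2 Restrictions & Deviations

A *restriction* $R$ is a profile of possibly empty sets $R_j\subseteq S_j$. We put $R_i(h):=R_i\cap S_i(h)$ and $R_{-i}(h):=R_{-i}\cap E_h$. Given $s\in R_i$, the relevant information sets are
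$$H(s,R):=\{h\in H_i(s):R_{-i}(h)\neq\emptyset\}.$$
The *deviations* from $s$ at such an $h$ form the set
$$D_h:=\{s^g_a:\ g\in H(s,R),\ h\sqsubseteq g,\ a\in R_i(g)\}.$$
A deviation thus switches to a strategy in $R_i$, at $h$ or later. If no restriction is mentioned, then $R=S$. In that case $D_h$ and $S_i(h)$ induce the same outcome functions on $E_h$, and we use them interchangeably.

### 2.3 B-Dominance

A strategy $a$ *weakly dominates* $s$ on $Q\subseteq\Theta$ if $a(\theta)\succsim s(\theta)$ for all $\theta\in Q$, strictly for some $\theta\in Q$.

**Definition 2.2 (Conditional B-Dominance; Guarino, 2023).** A strategy $s$ is *conditionally B-dominated* if there is an $h\in H_i(s)$ such that, on every nonempty $Q\subseteq E_h$, some $a\in S_i(h)$ weakly dominates $s$.

Since beliefs may be correlated, $Q$ need not be a product set.

## 3. Rationality & Dominance

### 3.1 Rationality

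A *utility* is a bounded function $u:Z\to\mathbb R$ that represents $\succsim$. A *probability* is a finitely additive probability defined on all sets of states. A *conditional probability system* (CPS) assigns to each event $E_h$ a probability $\mu(\cdot\mid E_h)$ concentrated on $E_h$, subject to the chain rule
$$\mu(B\mid E_h)=\mu(B\mid E_g)\,\mu(E_g\mid E_h)\qquad\text{whenever }B\subseteq E_g\subseteq E_h.$$

**Definition 3.1 (Sequential Rationality).** A strategy $s\in R_i$ is *sequentially rational given $R$ with utility $u$* if there is a CPS $\mu$ such that:

1. $\mu(R_{-i}(h)\mid E_h)=1$ whenever $R_i(h)\times R_{-i}(h)\ne\emptyset$;
2. for all $h\in H(s,R)$ and $a\in R_i(h)$,
$$\int u(s(\theta))\,d\mu(\theta\mid E_h)\ \ge\ \int u(a(\theta))\,d\mu(\theta\mid E_h).$$

It is *sequentially rational given $R$* if this holds for some utility.

In finite games this is Guarino's definition. We also use a weaker notion. A *state-dependent utility* is a bounded $u:Z\times\Theta\to\mathbb R$ such that each $u(\cdot,\theta)$ represents $\succsim$ and monotonicity is uniform:
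$$\inf_{\theta}\,[u(y,\theta)-u(x,\theta)]>0\qquad\text{whenever }y\succ x.$$
Definition 3.1 applies to it with the integrands $u(s(\theta),\theta)$ and $u(a(\theta),\theta)$.

The next two examples show that Conditional B-Dominance is too permissive. In both, Ann has three ranks: low, middle, and high.

**Example 1 (Guessing).** Bob announces an integer $n\ge2$. He then picks a number in $\{1,\dots,n\}$, while Ann simultaneously picks such a number or plays *Safe*. Safe gives the middle rank. A number gives the low rank if it equals Bob's, and the high rank otherwise.

Playing Safe after every announcement is not conditionally B-dominated, since each number can lose. Normalize Ann's utilities to $0<p<1$. Safe is a best reply to some belief after $n$ exactly when $p\ge1-1/n$, and every number is a best reply to some belief. Hence a strategy is sequentially rational if and only if it plays Safe after finitely many announcements. ⋄

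**Example 2 (Matching Pennies with an Outside Option).** Ann chooses *Out*, which gives the middle rank, or *In*. After In, the players simultaneously choose bits until the bits match. Ann gets the high rank if they ever match, and the low rank otherwise.

Every In-strategy can be mismatched forever, so Out is not conditionally B-dominated. Now take $2^T$ In-strategies that begin with the $2^T$ different bit strings of length $T$. Against any strategy of Bob, at most one of them never matches. For any utility and large $T$, their average is therefore uniformly better than Out. So Out is not sequentially rational. This is the familiar gap between sure and almost-sure winning (de Alfaro, Henzinger, and Kupferman, 2007). ⋄

### 3.2 Conditional Committee Dominance

In both examples, the strategy loses a vote among finitely many alternatives. With infinitely many ranks, the vote must also record how much is gained.

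**Example 3 (Vanishing Gains).** The states are $1,2,\dots$, and $s$ pays $0$. Alternative $a_n$ pays $-1$ in state $n$ and $1/n$ elsewhere. In every state, at least $m-1$ of $a_1,\dots,a_m$ beat $s$. Nevertheless, $s$ is optimal if state $n$ has probability $2^{-n}$ and $u(-1)=-1$, $u(0)=0$, $u(1/n)=2^{-n}$. ⋄

We measure gains ordinally. A *stake* is a pair $t=(x,y)$ of plays with $y\succ x$. Given $s$, a deviation $d$, and a stake $t$, define
$$A(d,t):=\{\theta: d(\theta)\succsim y\text{ and }x\succsim s(\theta)\},\qquad O(d):=\{\theta:s(\theta)\succ d(\theta)\}.$$
The pair $(d,t)$ *approves* a change in the states of $A(d,t)$, where the gain covers the stake. It *objects* in the states of $O(d)$. A *quota* $\kappa$ assigns a positive integer to each stake, which is the weight of an objection.

**Definition 3.2 (Conditional Committee Dominance).** Fix $R$ and $s\in R_i$. A *committee* at $h\in H(s,R)$ is a finite list $(d_1,t_1),\dots,(d_n,t_n)$ of deviations in $D_h$ and stakes, with repetitions allowed. It *$\kappa$-defeats* $s$ if
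$$\sum_{j=1}^n\mathbf 1_{A(d_j,t_j)}(\theta)\ >\ \sum_{j=1}^n\kappa(t_j)\,\mathbf 1_{O(d_j)}(\theta)\qquad\text{for all }\theta\in R_{-i}(h).$$
The strategy $s$ is *conditionally committee-dominated with respect to $R$* if, for every quota $\kappa$, some committee at some $h\in H(s,R)$ $\kappa$-defeats it.

The definition involves only pure strategies, ordinal comparisons, and counting. The information set may depend on the quota, as Example 1 requires.

### 3.3 Characterization

**Theorem 1.** *Fix a game, a restriction $R$, and a strategy $s\in R_i$. The following are equivalent.*

1. *$s$ is not conditionally committee-dominated with respect to $R$.*
2. *There is a quota $\kappa$ such that, for each $h\in H(s,R)$, some probability $\nu_h$ concentrated on $R_{-i}(h)$ satisfies*
$$\nu_h(A(d,t))\le\kappa(t)\,\nu_h(O(d))\qquad\text{for all }d\in D_h\text{ and all stakes }t.$$
3. *$s$ is sequentially rational given $R$ with some state-dependent utility.*

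*If $s$ is simple, they are also equivalent to:*

4. *$s$ is sequentially rational given $R$.*

With finitely many ranks, stakes are unnecessary and the quota is one integer. For a positive integer $K$, say that $s$ is *$K$-outvoted with respect to $R$* if there are $h\in H(s,R)$ and a list $d_1,\dots,d_n\in D_h$ such that
$$\#\{j:d_j(\theta)\succ s(\theta)\}\ >\ K\cdot\#\{j:s(\theta)\succ d_j(\theta)\}\qquad\text{for all }\theta\in R_{-i}(h).$$

**Corollary 1.** *Suppose player $i$ has finitely many ranks. Then $s\in R_i$ is sequentially rational given $R$ if and only if, for some $K$, it is not $K$-outvoted with respect to $R$. Moreover:*

*(a) For each utility $u$ there is a $K$ such that, for all $R$, no strategy that is sequentially rational given $R$ with $u$ is $K$-outvoted with respect to $R$.*

*(b) For each $K$ there is a utility $u$ such that, for all $R$, every strategy in $R_i$ that is not $K$-outvoted with respect to $R$ is sequentially rational given $R$ with $u$.*

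### 3.4 Compact Games

We call a game *compact* for player $i$ if the following three conditions hold.

- $S_i$ and $\Theta$ are compact metric spaces in which all sets $S_i(h)$ and $E_h$ are closed.
- Some utility $v$ is *continuous*, meaning that $v\circ\zeta$ is continuous.
- For each $\varepsilon>0$, only finitely many $h\in H_i$ admit $a,a'\in S_i(h)$ and $\theta\in E_h$ with $v(a(\theta))-v(a'(\theta))\ge\varepsilon$.

This class contains the finite games and the simultaneous-move games with compact metric action sets and continuous payoffs. By uniform continuity, it also contains the infinite-horizon multistage games with finitely many players, finite action sets, and continuous payoffs.

**Theorem 2.** *Let the game be compact for player $i$.*

*(a) A strategy that is not conditionally B-dominated is not conditionally committee-dominated.*

*(b) A simple strategy is sequentially rational with some continuous utility if and only if it is not conditionally B-dominated. In that case, all conditional beliefs can be chosen countably additive and concentrated on countable sets.*

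In a finite game every strategy is simple and every utility is continuous. Part (b) then gives Guarino's Theorem 1, and Theorem 1 shows that the two dominance notions coincide for $R=S$.

### 3.5 Beyond Simple Strategies

In the next result, a payoff function serves only to specify the ordinal preferences. A strategy is *admissible* if no strategy weakly dominates it on $\Theta$.

**Theorem 3.**

*(a) For every infinite compact $C\subset\mathbb R$, there is a compact simultaneous-move game with an admissible strategy that has all its payoffs in $C$ and is not sequentially rational.*

*(b) In the simultaneous-move game with $S_i=\Theta=[0,1]$ and payoff*
$$v(a,\theta)=-\theta^4+a(\theta-a)^2-a^5,$$
*the strategy $a=0$ is admissible but not sequentially rational. It becomes sequentially rational if the term $-\theta^4$ is deleted.*

These admissible strategies are not conditionally B-dominated. By Theorem 2(a), they are not conditionally committee-dominated either. So both characterizations of sequential rationality fail without simplicity.

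The two games in part (b) have identical payoff differences within every state. Hence no test based only on those differences can characterize sequential rationality for all strategies.

For completeness, we record a test that covers all strategies when a payoff scale is given and utility must be smooth in it. It combines our lemmas with the comparative statics of Weinstein (2016) and Battigalli et al. (2016).

**Proposition 1.** *In any game, let $v:Z\to[0,1]$ represent $\succsim$, and let $r>0$. A strategy $s$ is sequentially rational with some utility $\phi\circ v$, where $\phi\in C^2[0,1]$, $\phi'>0$, and $-\phi''/\phi'\le r$, if and only if there are no $h\in H_i(s)$ and $a_1,\dots,a_n\in S_i(h)$ with*
$$\sup_{\theta\in E_h}\ \frac1n\sum_{j=1}^n e^{-r[v(a_j(\theta))-v(s(\theta))]}<1.$$

## 4. Revealed Forward Induction

For each player $j$, let $\mathbb S_j(R)$ be the set of strategies in $R_j$ that are sequentially rational given $R$. Let $\mathbb C_j(R)$ be the set of those that are not conditionally committee-dominated with respect to $R$.

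Set $\mathbb S^0_j:=S_j$ and $\mathbb S_j^{\alpha+1}:=\mathbb S_j(\mathbb S^\alpha)$, and take intersections at limit ordinals. This is Guarino's *Ordinal Strong Rationalizability*, continued transfinitely. Define *Iterative Conditional Committee Dominance*, $\mathbb C^\alpha$, in the same way.

Finally, let $\mathbb S^\alpha[u]$ be the sequence obtained by fixing a utility profile $u$ in Definition 3.1. This is *Strong Rationalizability* (Pearce, 1984; Battigalli, 1997), in the form used by Guarino.

**Theorem 4.** *Suppose that every strategy of every player is simple.*

*(a) For every ordinal $\alpha$, $\mathbb S^\alpha=\mathbb C^\alpha$.*

*(b) Suppose in addition that every player has finitely many ranks. There is a utility profile $u$ with $\mathbb S^\alpha[u]=\mathbb C^\alpha$ for all $\alpha$ if and only if, for each player $j$, there is a $K_j$ such that, for all $\alpha$, no strategy in $\mathbb C_j^{\alpha+1}$ is $K_j$-outvoted with respect to $\mathbb C^\alpha$.*

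A finite game has finitely many strategies and restrictions, so the condition in (b) holds by Corollary 1. This recovers the existence of one utility profile for all rounds (Guarino, 2023, Theorem 3). In Example 1, the condition already fails in the first round.

## 5. An Application to Perfect Information

Consider an open-ended sequential procedure that selects one of finitely many alternatives, possibly including perpetual disagreement. Example 2 shows that committees are needed if moves are simultaneous. With perfect information they are not. We give $Z$ the topology generated by the sets of plays that pass through a given history.

**Proposition 2.** *Suppose the game has perfect information and player $i$ has finitely many ranks, each a Borel set. For every $s\in S_i$, the following are equivalent.*

1. *$s$ is sequentially rational.*
2. *$s$ is sequentially rational with every utility, with point-mass conditional beliefs.*
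3. *$s$ is not conditionally B-dominated.*
4. *There are no $h\in H_i(s)$ and $a\in S_i(h)$ with $a(\theta)\succ s(\theta)$ for all $\theta\in E_h$.*

## 6. Discussion

### 6.1 On Countable Additivity

Finite additivity matters for the implication from (1) to (2) in Theorem 1. Suppose that $s$ pays $0$ and its only alternative pays $1/n$ in state $n$. No committee defeats $s$, and $s$ is optimal for a risk-neutral player whose belief vanishes on finite sets. It is optimal under no countably additive belief.

The equivalence of (2) and (4) for simple strategies does hold for countably additive beliefs. Fix a $\sigma$-algebra containing $R_{-i}$, all events $E_h$, and all sets $\{\theta:a(\theta)\succsim z\}$. Every upper set of $Z$ is a countable union of sets $\{z':z'\succsim z\}$, so all sets and integrands in that part of the proof are measurable. The proof changes beliefs only by conditioning, adding point masses, and reweighting by a positive function with finitely many values. These operations preserve countable additivity.

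### 6.2 On What Remains Open

We do not characterize sequential rationality for non-simple strategies when all state-independent utilities are allowed. By Theorem 3(b), such a characterization must compare payoff levels across states. We also make no nonemptiness claim in Theorem 4, since a player in an infinite game may have no best reply.

## Appendix: Proofs

### A.1 Preliminary Lemmas

**Lemma A.1 (Duality).** *Let $\mathcal F$ be a family of bounded functions on a nonempty set $E$. Exactly one of the following holds:*

- *some probability $\nu$ on $E$ satisfies $\int f\,d\nu\le0$ for all $f\in\mathcal F$;*
- *some finite list $f_1,\dots,f_n\in\mathcal F$, with repetitions allowed, satisfies $\inf_E\sum_jf_j>0$.*

*Proof.* The two cases exclude each other. Suppose the second fails. Then the convex cone generated by $\mathcal F$ misses the open convex cone $P:=\{f\in\ell^\infty(E):\inf f>0\}$. Indeed, given a combination in $P$, we could approximate its coefficients by rationals and clear denominators to obtain a list.

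The Hahn–Banach theorem gives a nonzero continuous linear functional $\Lambda$ that is nonpositive on $\mathcal F$ and nonnegative on $P$. It is therefore positive, and $\Lambda(\mathbf 1)>0$. Take $\nu(B):=\Lambda(\mathbf 1_B)/\Lambda(\mathbf 1)$. ∎

Given $s$ and a possibly state-dependent utility $u$, write
$$\Delta_d(\theta):=u(d(\theta),\theta)-u(s(\theta),\theta).$$

**Lemma A.2 (Assembling a CPS).** *A strategy $s\in R_i$ is sequentially rational given $R$ with $u$ if and only if, for each $h\in H(s,R)$, there is a probability $\nu_h$ concentrated on $R_{-i}(h)$ such that*
$$\int\Delta_d\,d\nu_h\le0\qquad\text{for all }d\in D_h.\tag{A.1}$$
*The CPS can be chosen so that each of its beliefs is a point mass or a conditional of some $\nu_h$.*

*Proof.* $[\Rightarrow]$ Take $\nu_h:=\mu(\cdot\mid E_h)$. For $d=s^g_a\in D_h$, (F3) gives $\Delta_d=\Delta_a\mathbf 1_{E_g}$. By the chain rule,
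$$\int\Delta_d\,d\nu_h=\mu(E_g\mid E_h)\int\Delta_a\,d\mu(\cdot\mid E_g)\le0.$$

$[\Leftarrow]$ Form a well-ordered list of probabilities in three blocks. The first contains the $\nu_h$, arranged so that information sets with fewer predecessors come earlier. The second contains the point masses on $R_{-i}$, and the third the remaining point masses. For each conditioning event $E$, let $\mu(\cdot\mid E):=\nu(\cdot\mid E)$, where $\nu$ is the first entry with $\nu(E)>0$.

To check the chain rule, let $B\subseteq F\subseteq E$ and let $\nu$ be the entry used for $E$. If $\nu(F)=0$, both sides vanish. Otherwise $\nu$ is also the entry used for $F$, and the rule follows.

If $E$ meets $R_{-i}$, its entry lies in the first two blocks and is concentrated on $R_{-i}$. This gives condition 1 of Definition 3.1.

Now let $h\in H(s,R)$. Since $\nu_h(E_h)=1$, the entry used for $E_h$ is some $\nu_g$ listed no later than $\nu_h$. The events $E_g$ and $E_h$ intersect, so (F2) and the choice of order give $g\sqsubseteq h$. For $a\in R_i(h)$, we thus have $s^h_a\in D_g$. By (A.1), $\int_{E_h}\Delta_a\,d\nu_g\le0$. Dividing by $\nu_g(E_h)$ gives condition 2. ∎

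**Lemma A.3 (Removing State Dependence).** *Let $c_1\prec\dots\prec c_m$ be plays, and let $u_1,\dots,u_m$ be utilities with $u_k(c_k)=0$. There are a utility $u$ and numbers $\lambda_k>0$ such that*
$$u(z)-u(c_k)\le\lambda_ku_k(z)\qquad\text{for all }z\text{ and }k.\tag{A.2}$$
*If all $u_k$ are continuous, so is $u$.*

*Suppose further that, for each $\theta$, $s(\theta)\sim c_{k(\theta)}$ for some index $k(\theta)$. Given a probability $\nu$, let $\tilde\nu$ have density proportional to $1/\lambda_{k(\theta)}$ with respect to $\nu$. Then, for every strategy $d$,*
$$\int u_{k(\theta)}(d(\theta))\,d\nu\le0\quad\Longrightarrow\quad\int[u(d(\theta))-u(s(\theta))]\,d\tilde\nu\le0.$$

*Proof.* Let $M>0$ bound all $|u_k|$. Choose $\eta>0$ with $u_k(c_l)\ge\eta$ whenever $l>k$. Put
$$\rho:=\frac1{1+M/\eta},\qquad\lambda_k:=\frac{\rho^k}\eta,\qquad u:=\min_k\,(-\rho^k+\lambda_ku_k).$$
A minimum of finitely many utilities is a utility, and it is continuous if they are.

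We claim that $u(c_l)=-\rho^l$. At $c_l$, the term $k=l$ equals $-\rho^l$. A term with $k<l$ is at least $-\rho^k+\lambda_k\eta=0$. A term with $k>l$ is at least
$$-\rho^k(1+M/\eta)=-\rho^{k-1}\ge-\rho^l.$$
This proves the claim, and (A.2) follows from the definition of $u$.

For the last assertion, apply (A.2) with $z=d(\theta)$ and $k=k(\theta)$. Then divide by $\lambda_{k(\theta)}$ and integrate with respect to $\nu$. ∎

### A.2 Proofs of Section 3.3

**Proof of Theorem 1.**

$[(1)\Leftrightarrow(2)]$ Fix $\kappa$ and $h$. Apply Lemma A.1 on $R_{-i}(h)$ to the functions $\mathbf 1_{A(d,t)}-\kappa(t)\mathbf 1_{O(d)}$. They are integer-valued, so a finite sum has positive infimum exactly when it is positive everywhere. Thus $\nu_h$ exists exactly when no committee at $h$ $\kappa$-defeats $s$.

$[(3)\Rightarrow(2)]$ Normalize $u$ to take values in $[0,1]$, and take $\nu_h$ from Lemma A.2. For $t=(x,y)$, let
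$$\gamma(t):=\inf_\theta[u(y,\theta)-u(x,\theta)]>0,$$
and choose an integer $\kappa(t)\ge1/\gamma(t)$. In every state,
$$\Delta_d\ge\gamma(t)\mathbf 1_{A(d,t)}-\mathbf 1_{O(d)}.$$
Integrating and using (A.1) gives (2).

$[(2)\Rightarrow(3)]$ We first choose an at most countable list of stakes $t_n=(x_n,y_n)$, $n\ge1$, such that
$$z\succ z'\quad\Longrightarrow\quad z\succsim y_n\succ x_n\succsim z'\ \text{ for some }n.\tag{A.3}$$
Let $V\subseteq\mathbb R$ be the range of a representation of $\succsim$. Call two points of $V$ adjacent if no point of $V$ lies strictly between them. There are countably many adjacent pairs, because they bound disjoint open intervals. Let $V_0$ be a countable dense subset of $V$ containing both points of every adjacent pair.

For $p'<p$ in $V$, the interval $[p',p]$ contains two distinct points of $V_0$. If $(p',p)\cap V$ is finite, we can take an adjacent pair, and otherwise density applies. The pairs from $V_0$ therefore provide stakes satisfying (A.3).

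Put $\varepsilon_n:=2^{-n}/\kappa(t_n)$ and $w(z):=\sum_n\varepsilon_n\mathbf 1[z\succsim y_n]$, so that $0\le w\le1$. For each play $c$, define
$$u_c(z):=\begin{cases}\sum_n\varepsilon_n\,\mathbf 1[z\succsim y_n\text{ and }x_n\succsim c]&\text{if }z\succsim c,\\[3pt] w(z)-2&\text{if }c\succ z.\end{cases}\tag{A.4}$$
This function takes values in $[-2,1]$, depends only on the ranks of $c$ and $z$, and satisfies $u_c(c)=0$.

Let $z\succ z'$ and take $n$ from (A.3). If $z'\succsim c$ or $c\succ z$, then $u_c(z)-u_c(z')\ge\varepsilon_n$. In the remaining case $z\succsim c\succ z'$, the difference is at least $1$. Hence $u(z,\theta):=u_{s(\theta)}(z)$ is a state-dependent utility.

For $d\in D_h$, (A.4) gives
$$\Delta_d(\theta)=u_{s(\theta)}(d(\theta))\le\sum_n\varepsilon_n\mathbf 1_{A(d,t_n)}(\theta)-\mathbf 1_{O(d)}(\theta).$$
The series converges uniformly, so it can be integrated term by term against a finitely additive probability. By (2),
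$$\int u_{s(\theta)}(d(\theta))\,d\nu_h\le\Big(\sum_n2^{-n}-1\Big)\nu_h(O(d))\le0.\tag{A.5}$$
Lemma A.2 now gives (3).

$[(2)\Rightarrow(4)$ for simple $s]$ Let $c_1\prec\dots\prec c_m$ represent the ranks met by $s$. Apply Lemma A.3 to $u_k:=u_{c_k}$. This produces one utility $u$, independent of $h$. By (A.5), each reweighted probability $\tilde\nu_h$ satisfies (A.1) for $u$, and it is still concentrated on $R_{-i}(h)$. Lemma A.2 gives (4).

$[(4)\Rightarrow(3)]$ Every utility is a state-dependent utility that is constant in $\theta$. ∎

**Proof of Corollary 1.** The equivalence follows from (a) and (b).

(a) Normalize $u$ to take values in $[0,1]$. Let $\gamma>0$ bound from below the utility differences between distinct ranks, and take $K\ge1/\gamma$. Then
$$\Delta_d(\theta)\ge\gamma\big(\mathbf 1[d(\theta)\succ s(\theta)]-K\,\mathbf 1[s(\theta)\succ d(\theta)]\big).$$
A list that $K$-outvotes $s$ at $h$ would satisfy $\sum_j\Delta_{d_j}\ge\gamma$ on $R_{-i}(h)$. This contradicts (A.1).

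(b) A pair $(d,t)$ approves only where $d$ is strictly better than $s$. So if $s$ is not $K$-outvoted, no committee defeats it under the constant quota $\kappa\equiv K$. Condition (2) of Theorem 1 then holds with this quota. Repeat the proof of $(2)\Rightarrow(4)$ with a fixed list of stakes and with $c_1,\dots,c_m$ representing *all* ranks. The resulting utility depends on $K$, but not on $s$ or $R$. ∎

### A.3 Proof of Section 3.4

**Proof of Theorem 2.** Normalize $v$ to take values in $[0,1]$, and put
$$\delta(a,\theta):=v(a(\theta))-v(s(\theta)).$$
Write $\delta^+$ and $\delta^-$ for its positive and negative parts.

Suppose that $s$ is not conditionally B-dominated. For each $h\in H_i(s)$, choose a nonempty $Q_h\subseteq E_h$ on which no member of $S_i(h)$ weakly dominates $s$. Let $\nu_h$ be a countably additive probability concentrated on a countable dense subset of $Q_h$, with positive mass at each point of that subset. For $a\in S_i(h)$, define
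$$G_h(a):=\sup_{\theta\in Q_h}\delta^+(a,\theta),\qquad L_h(a):=\int\delta^-(a,\theta)\,d\nu_h.$$
Both are continuous in $a$, since $\delta$ is uniformly continuous.

If $G_h(a)>0$, then $a$ is strictly worse than $s$ somewhere in $Q_h$. By continuity, it is strictly worse at an atom of $\nu_h$. Hence $L_h(a)>0$.

For $x\in(0,1]$, let
$$m(x):=\inf\big(\{1\}\cup\{L_h(a):h\in H_i(s),\ a\in S_i(h),\ G_h(a)\ge x\}\big).$$
Only finitely many $h$ contribute to this infimum. For each of them, $L_h$ is positive and continuous on the compact set $\{G_h\ge x\}$. So $m$ is positive, and it is nondecreasing.

Define $\psi$ on $[-1,1]$ by $\psi(x):=x$ for $x\le0$ and $\psi(x):=\int_0^xm(y)\,dy$ for $x>0$. It is continuous and strictly increasing, and $\psi(x)\le m(x)$ for $x>0$. Therefore
$$\int\psi(\delta(a,\theta))\,d\nu_h\le\psi(G_h(a))-L_h(a)\le0\qquad\text{for all }a\in S_i(h).\tag{A.6}$$

*Part (a).* The function $u(z,\theta):=\psi(v(z)-v(s(\theta)))$ is a state-dependent utility. Its monotonicity is uniform because $\psi$ is continuous and strictly increasing on a compact interval. By (A.6) and Lemma A.2, condition (3) of Theorem 1 holds. Hence so does condition (1).

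*Part (b), "if".* Let $s$ be simple, with ranks represented by $c_1\prec\dots\prec c_m$. Apply Lemma A.3 to the continuous utilities $u_k:=\psi(v(\cdot)-v(c_k))$. By (A.6) and Lemma A.2, $s$ is sequentially rational with a continuous utility. The beliefs so constructed are countably additive and concentrated on countable sets.

*Part (b), "only if".* Let a continuous $u$ and a CPS $\mu$ justify $s$. Fix $h\in H_i(s)$ and put $\nu:=\mu(\cdot\mid E_h)$. Let $Q$ be the set of states all of whose neighborhoods have positive probability.

A compact set disjoint from $Q$ is covered by finitely many null open sets, so it is null. In particular, $Q\neq\emptyset$. Since $E_h$ is closed, $Q\subseteq E_h$.

Suppose that $a\in S_i(h)$ weakly dominates $s$ on $Q$. Then $\{\Delta_a\le-\varepsilon\}$ is null for every $\varepsilon>0$. Also, $\Delta_a$ exceeds a positive constant on a neighborhood of some point of $Q$. It follows that $\int\Delta_a\,d\nu>0$, a contradiction. ∎

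### A.4 Proofs of Section 3.5

**Proof of Theorem 3.** In a simultaneous-move game with payoff $v$, sequential rationality means optimality under one probability $\mu$ and one utility $\phi\circ v$. Here $\phi$ is bounded and strictly increasing on the range of $v$.

(a) Choose a strictly monotone sequence $x_0,x_1,\dots$ in $C$, with limit $x_\infty\in C$. Let $\Theta:=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers. Player $i$ has the following strategies, for $n\ge1$.

- $s$ pays $x_\theta$ in state $\theta$.
- $b$ pays $\min C-1$ in state $1$ and $\max C+1$ elsewhere.
- $a_n$ is obtained from $s$ by swapping the payoffs in states $n$ and $n+1$.
- If the sequence is decreasing, there is also $a_n'$. It pays $x_{n-1}$ in state $n$, pays $x_{n+2}$ in state $n+1$, and agrees with $s$ elsewhere.

All these payoff functions are continuous, and $a_n$ and $a_n'$ converge uniformly to $s$. The game is thus compact under the supremum metric. Each alternative is strictly worse than $s$ somewhere, so $s$ is admissible.

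Suppose that $s$ is optimal under $(\phi,\mu)$, and let $p_n:=\mu(\{n\})$. Outside state $1$, the utility gain from $b$ is bounded away from zero. Hence $p_1>0$. Comparison with $a_n$ gives
$$(p_n-p_{n+1})\,(\phi(x_{n+1})-\phi(x_n))\le0.$$

If the sequence is increasing, then $p_{n+1}\ge p_n\ge p_1>0$ for all $n$. This is impossible for a probability.

If it is decreasing, then $p_{n+1}\le p_n$. Put $e_n:=\phi(x_n)-\phi(x_{n+1})>0$. Comparison with $a_n'$ gives
$$p_ne_{n-1}\le p_{n+1}e_{n+1}.$$
By induction all $p_n$ are positive, and therefore $e_{n+1}\ge e_{n-1}$. So $\sum_ne_n=\infty$, which contradicts the boundedness of $\phi$.

(b) Every $a>0$ is strictly worse than $0$ in state $\theta=a$, so $0$ is admissible. Suppose that it is optimal under $(\phi,\mu)$. Write $J_a:=[2a/3,4a/3]$, so that $J_{3a}=[2a,4a]$. For $0<a\le1/300$, we have three estimates.

- Outside $J_a$: $\;v(a,\theta)-v(0,\theta)\ge a^3/9-a^5>0$.
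- On $J_a$: $\;v(0,\theta)\le0$ and $v(a,\theta)\ge-(4a/3)^4-a^5\ge-16a^4$.
- On $J_{3a}$: $\;v(0,\theta)\le-16a^4$ and $v(a,\theta)\ge a^3(1-256a-a^2)>0$.

Together they give, in every state,
$$\phi(v(a,\theta))-\phi(v(0,\theta))\ \ge\ [\phi(0)-\phi(-16a^4)]\,\big(\mathbf 1_{J_{3a}}(\theta)-\mathbf 1_{J_a}(\theta)\big).$$
Optimality of $0$ thus implies $\mu(J_{3a})\le\mu(J_a)$. Applying this to $a/3,a/9,\dots$ yields
$$\mu(J_a)\le\mu(J_{a/3})\le\mu(J_{a/9})\le\cdots.$$
These intervals are pairwise disjoint, so $\mu(J_a)=0$.

By the first estimate, the payoff of $a$ then exceeds that of $0$ by at least some $c>0$ with probability one. The utility gain is also bounded away from zero. To see this, divide the compact interval $v([0,1]^2)$ into finitely many intervals of length at most $c/2$. Every subinterval of length at least $c$ contains one of them, and $\phi$ increases strictly across each. So $a$ is strictly better than $0$, a contradiction.

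If $-\theta^4$ is deleted, strategy $0$ remains admissible and has a constant payoff. Theorem 2(b) then applies. ∎

**Proof of Proposition 1.** Put $f_a(\theta):=1-e^{-r[v(a(\theta))-v(s(\theta))]}$. By Lemma A.1, the stated condition holds exactly when each $h\in H_i(s)$ has a probability $\nu_h$ on $E_h$ with $\int f_a\,d\nu_h\le0$ for all $a\in S_i(h)$.

Suppose that $\phi\circ v$ and $\mu$ justify $s$. The function $\phi'(x)e^{rx}$ is nondecreasing. Integration gives, for all $x,y\in[0,1]$,
$$\phi(y)-\phi(x)\ge\frac{\phi'(x)}r\big(1-e^{-r(y-x)}\big).$$
We obtain $\nu_h$ by reweighting $\mu(\cdot\mid E_h)$ with density proportional to $\phi'(v(s(\theta)))$.

Conversely, take $\phi(x):=-e^{-rx}$, for which $\Delta_a(\theta)=e^{-rv(s(\theta))}f_a(\theta)$. Reweight $\nu_h$ with density proportional to $e^{rv(s(\theta))}$, and apply Lemma A.2. Both densities are bounded and bounded away from zero, so the reweightings are well defined. ∎

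### A.5 Proof of Section 4

**Proof of Theorem 4.** (a) Theorem 1 gives $\mathbb S_j(R)=\mathbb C_j(R)$ for all $j$ and $R$. The claim follows by transfinite induction.

(b) If such a profile $u$ exists, Corollary 1(a) provides the integers $K_j$. Conversely, given the $K_j$, take $u_j$ from Corollary 1(b). If $\mathbb S^\alpha[u]=\mathbb C^\alpha$, then, by the choice of $u_j$ and part (a),
$$\mathbb C_j^{\alpha+1}\subseteq\mathbb S_j^{\alpha+1}[u]\subseteq\mathbb S_j^{\alpha+1}=\mathbb C_j^{\alpha+1}.$$
Equality holds at $\alpha=0$ and passes to limit ordinals. This completes the induction. ∎

### A.6 Proof of Section 5

We use Borel determinacy (Martin, 1975; see Kechris, 1995, Theorem 20.5). It states that, in a two-player win-or-lose game of perfect information with arbitrary action sets and a Borel winning set, one player has a winning strategy. Finite plays and non-alternating moves are accommodated by adding dummy moves.

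**Proof of Proposition 2.** The implications $(2)\Rightarrow(1)$ and $(3)\Rightarrow(4)$ are immediate. Also $(1)\Rightarrow(4)$, since utility differences between distinct ranks are bounded away from zero. It remains to derive (2) and (3) from (4).

Fix $h\in H_i(s)$, and let $z^*$ be a best element of $\{s(\theta):\theta\in E_h\}$. Consider a node $g$ of player $i$ on $z^*$, at or after $h$, and an action $b$ at $g$ other than the one prescribed by $s$. In the subtree following $b$, let $i$ play against the coalition of all other players. Let $i$ win if the play is strictly better than $z^*$.

A winning strategy for $i$ would yield a member of $S_i(g)$ that is strictly better than $s$ throughout $E_g$. This contradicts (4). By determinacy, the coalition can therefore ensure a play no better than $z^*$.

These subtrees are pairwise disjoint and lie off $z^*$. So there is a single state $\theta_h\in E_h$ that follows $z^*$ and uses the coalition's winning strategy in each of them. For every $a\in S_i(h)$, we have $s(\theta_h)=z^*\succsim a(\theta_h)$.

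Taking $Q:=\{\theta_h\}$ at each $h$ gives (3). Applying Lemma A.2 to the point masses at the states $\theta_h$ gives (2). ∎
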